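# Tight Bounds for Nearest Neighbor Condensation on Evenly Spread Training Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The NEAREST NEIGHBOR CONDENSATION (NNC) problem asks whether $n$ points carrying $r$ labels have a subset of size at most $k$ whose nearest neighbor rule labels all of them correctly. Chitnis (2022) showed that the problem is W[1]-hard in $\mathbb{Z}^d$, and that it has no $f(k)\cdot n^{o(k^{1-1/d})}$ time algorithm under the Exponential Time Hypothesis (ETH). Those instances have $k=r$ and consist of small clusters separated by empty space. We ask what remains of this hardness when the training set is *evenly spread*, like a full grid or a random sample from a cube, while the labels stay adversarial. For the Euclidean metric in every fixed dimension, the exponent of $n$ then depends only on the *surplus* $k-r$:

- The problem can be solved in $k^{O(k)}\cdot n^{k-r+O(1)}$ time, and in $k^{O(k)}\cdot n^{O(\sqrt{k-r+1})}$ time in the plane. In particular, the case $k=r$ becomes fixed-parameter tractable.
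- Under ETH, both exponents are optimal up to constant factors. Even for evenly spread sets with two labels, there is no $f(k)\cdot n^{o(\sqrt k)}$ time algorithm for $d=2$ and no $f(k)\cdot n^{o(k)}$ time algorithm for $d\ge3$.

**Keywords:** nearest neighbor condensation, parameterized complexity, Voronoi diagrams, exponential time hypothesis

## 1. Introduction

**Motivation and Problem Statement:** A set $C$ of labeled points *classifies* a point $x$ with a given label if all nearest neighbors of $x$ in $C$ have that label. A subset $C$ of a training set $T$ is *consistent* if it classifies every point of $T$ correctly, and its members are called *prototypes*. Hart (1968) proposed storing a small consistent subset in place of $T$.

> **$k$-NNC-$(\mathbb{R}^d,\ell_2)$**
> *Input*: A set $T$ of $n$ points in $\mathbb{R}^d$, labeled with exactly $r$ distinct labels
> *Parameter*: An integer $k$ with $r\le k\le n$
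> *Question*: Does $T$ have a consistent subset of size at most $k$?

In nonparametric learning, it is common to assume that $T$ is drawn from a density bounded above and below on a cube. Such a sample has neither large holes nor heavy clusters. The hard instances of Chitnis (2022) have both: each label owns a cluster of candidate prototypes, and neighboring clusters interact through just three isolated points. We study whether this unevenness is needed for hardness.

**Definition 1** A set $T$ is *$\mu$-uniform* if it lies in an axis-parallel cube $\Omega$ that is cut into $g^d$ congruent closed cubes, called *boxes*, each containing at least one and at most $\mu$ points of $T$. The cube $\Omega$ and the integer $g$ are part of the input.

The grid $[N]^d$ is $1$-uniform. By the Chernoff bound, $n$ independent samples from a density bounded between positive constants on a cube are $O(\log n)$-uniform with probability $1-O(1/n)$. The definition ignores the labels, so these may be chosen by an adversary who has seen the sample.

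**Related Work:** NNC is NP-hard in the plane (Wilfong, 1991), and Gottlieb et al. (2014) studied its approximability. Biniaz et al. (2019) solved the planar case in $n^{O(\sqrt k)}$ time, using separators of Voronoi diagrams as in Marx and Pilipczuk (2015). For $d\ge3$ we know of nothing better than $n^{O(k)}$. The lower bound of Chitnis (2022) matches the planar algorithm and leaves room for an exponent of $k^{1-1/d}$ in higher dimensions. For recent results on graph metrics, see Ganian et al. (2026).

The case $k=r$ asks whether the label classes are the cells of a Voronoi diagram with sites in $T$. Bonnet et al. (2020) proved this W[1]-hard in graph metrics. When the cells are given as exact polyhedra and the sites are unrestricted, the problem is tractable (Ash and Bolker, 1985; Hartvigsen, 1992). That work rests on the fact that adjacent sites are mirror images in their common facet, and so do our algorithms. In our setting, however, a facet is seen only through the sample. It cannot be located accurately if it is small, and it cannot be seen at all if its two sites share a label.

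Our reductions use pieces of the decision boundary to force mirror pairs, an idea found in Heath and Kasif (1993) and Rohrer and Weber (2023). For $d\ge3$ we also use the classical fact that points on two skew lines have a dense Delaunay graph. Cohen-Addad et al. (2018) used dense Delaunay graphs to prove lower bounds for clustering.

**Our Results:** Every label needs a prototype. We show that on uniform sets only the other $k-r$ prototypes contribute to the exponent of $n$.

**Theorem 1** For every fixed $d\ge2$, all consistent subsets of size at most $k$ of a $\mu$-uniform set can be listed in $(k\mu\log n)^{O(r)}\cdot n^{k-r+O(1)}$ time.

**Theorem 2** The $k$-NNC-$(\mathbb{R}^2,\ell_2)$ problem on $\mu$-uniform sets can be solved in $(k\mu\log n)^{O(k)}\cdot n^{O(\sqrt{k-r+1})}$ time.

Since $(\ln n)^j\le j!\cdot n$, these theorems have the following consequence.

**Corollary 1** If $\mu=(\log n)^{O(1)}$, then $k$-NNC can be solved in $k^{O(k)}\cdot n^{k-r+O(1)}$ time, and in $k^{O(k)}\cdot n^{O(\sqrt{k-r+1})}$ time when $d=2$. This covers all labelings of a full grid and, with high probability, all labelings of a random sample as above.

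Thus the case $k=r$, which is W[1]-hard in general, is fixed-parameter tractable on sampled data. The dependence on the surplus cannot be improved beyond constant factors in the exponent.

**Theorem 3** For every fixed $d\ge2$, the $k$-NNC-$(\mathbb{Z}^d,\ell_2)$ problem is W[1]-hard on $3$-uniform sets with two labels. Under ETH, for every computable function $f$, it cannot be solved on such sets in $f(k)\cdot n^{o(\sqrt k)}$ time if $d=2$, or in $f(k)\cdot n^{o(k)}$ time if $d\ge3$.

For $\ell_2$, Theorem 3 also strengthens both theorems of Chitnis (2022), and it rules out the exponent $k^{1-1/d}$ for every $d\ge3$.

**Organization of the paper:** Section 2 shows that the prototypes in a uniform set nearly determine one another, and derives Theorems 1 and 2. Section 3 gives a general way to build uniform instances and applies it twice to prove Theorem 3.

**Notation:** Constants in $O(\cdot)$ may depend on $d$, and running times count arithmetic operations. We write $[N]=\{1,\dots,N\}$, $|x|$ for the Euclidean norm, $x[i]$ for the $i^{\text{th}}$ coordinate and $e_i$ for the $i^{\text{th}}$ unit vector. The closed ball with center $x$ and radius $\rho$ is $B(x,\rho)$. The closed Voronoi cell of $a\in C$ with respect to $C$ is $V(a)$.

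## 2. Algorithms for $k$-NNC-$(\mathbb{R}^d,\ell_2)$ on Uniform Sets

Rescale so that $\Omega=[0,g]^d$ and the boxes have side $1$. Then $g\le 2n^{1/d}$, and every point of $\Omega$ is within distance $\delta=\sqrt d$ of $T$. Fix
$$K=60dk^2.$$
We use two known results.

**Theorem 4** (Kadets, 2005) If finitely many closed convex sets cover a Euclidean ball of radius $R$, then their inradii sum to at least $R$.

**Theorem 5** (Demaine et al., 2005) If every vertex of a planar graph is within distance $2$ of a set of $m$ vertices, then the graph has treewidth $O(\sqrt m)$.

### 2.1. Wide facets connect every Voronoi diagram

**Definition 2** Two distinct points $a,b\in C$ form a *wide pair* if their bisector contains a point $x$ with $|x-a|\le|a-b|$ and
$$B\big(x,|a-b|/K\big)\subseteq\Omega\cap\big(V(a)\cup V(b)\big).$$

The next lemma needs no general position or separation assumption.

**Lemma 1** For every $C\subseteq\Omega$ with $|C|\le k$, the wide pairs form a connected graph on $C$.

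**Proof** Split $C$ into nonempty sets $A$ and $A'$. We find a wide pair with one point in each. Let $a_0\in A$ and $b_0\in A'$ minimize $D=|a_0-b_0|$, and put $\theta=D/(4\delta g)\le1/4$. For $y\in\Omega$ consider the segment
$$S_y=(1-\theta)\,[a_0,b_0]+\theta y\subseteq\Omega .$$
Each of its points is within $D/4$ of the corresponding point of $[a_0,b_0]$. So one end is closer to $A$, the other is closer to $A'$, and all of $S_y$ is within $3D/4$ of $C$. By continuity, $S_y$ meets one of the compact convex sets
$$F_{ab}=V(a)\cap V(b)\cap\Omega\cap B(a,3D/4),\qquad a\in A,\ b\in A'.$$

Let $\pi$ be the orthogonal projection along $b_0-a_0$. As $y$ ranges over the ball inscribed in $\Omega$, the points $\pi(S_y)$ fill a $(d-1)$-dimensional ball of radius $\theta g/2=D/(8\delta)$. By Theorem 4, some $\pi(F_{ab})$ contains a $(d-1)$-dimensional ball of radius $\rho=D/(8\delta k^2)$.

On the bisector $H$ of $a$ and $b$, the map $\pi$ is then an affine bijection that does not increase distances. Hence $F_{ab}\supseteq H\cap B(x,\rho)$ for some $x\in H$. Moreover, $|x-a|\le3D/4$ and $D\le|a-b|\le3D/2$.

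Let $|w|\le\rho/5$, and suppose by symmetry that $x+w$ is in the closed halfspace of $H$ containing $a$. Put
$$\tau=\operatorname{dist}(x+w,H)/\operatorname{dist}(a,H)\le 2|w|/D\le1/2.$$
Then $x+w=\tau a+(1-\tau)z$ for a point $z\in H$, and
$$|z-x|=\frac{|w-\tau(a-x)|}{1-\tau}\le5|w|\le\rho .$$
So $z\in F_{ab}$, and convexity gives $x+w\in V(a)\cap\Omega$. Since $\rho/5\ge|a-b|/K$, the pair is wide. ■

### 2.2. The mirror graph

We now build a sparse graph on $T$, without knowing $C$, that contains all wide pairs with different labels.

**Definition 3** A *window* is a ball $B(y,\rho)\subseteq\Omega$, where $\rho\ge12d$ is a power of two and $y\in\frac{\rho}{4d}\mathbb{Z}^d$. It *fits* a pair $\{a,b\}$ if

- $|y-a|\le5K\rho$ and $|y-b|\le5K\rho$,
- the bisector of $a$ and $b$ passes within $\rho/4$ of $y$, and
- $\{a,b\}$ classifies every point of $T\cap B(y,\rho)$ correctly.

The *mirror graph* $M$ has vertex set $T$. Its edges are the pairs $\{a,b\}$ with different labels such that $|a-b|\le48dK$ or some window fits $\{a,b\}$.

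**Lemma 2** The graph $M$ can be computed in polynomial time, and its maximum degree is $\Delta=O(\mu K^{2d}\log n)$.

**Proof** Fix $a\in T$. There are $O(\log n)$ radii $\rho$, and for each of them $O(K^d)$ window centers lie within $5K\rho$ of $a$. So $M$ can be computed by direct testing. A ball of radius $O(K)$ contains $O(\mu K^d)$ points of $T$. It therefore suffices to show that $|b-b'|=O(K)$ whenever one window $B(y,\rho)$ fits two edges $\{a,b\}$ and $\{a,b'\}$.

Let $\varphi,\varphi'$ be the signed distances to the two bisectors, positive at $a$, and let $\nu,\nu'$ be their unit gradients. On the training points in the window, both functions are positive at points with the label of $a$ and negative at all others. Let $H=\{\varphi=0\}$, and choose $z_0\in H$ with $|z_0-y|\le\rho/4$.

Take $z\in H$ with $|z-z_0|\le\rho/2$. Since $3\delta\le\rho/4$, the window contains training points $t^\pm$ within $\delta$ of $z\pm2\delta\nu$. We have $\varphi(t^+)>0>\varphi(t^-)$, and hence $\varphi'(t^+)>0>\varphi'(t^-)$. Both points are within $3\delta$ of $z$, so $|\varphi'(z)|\le3\delta$.

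This holds on a disc of radius $\rho/2$ in $H$, so the component of $\nu'$ parallel to $H$ has length at most $6\delta/\rho$. Thus $|\nu-s\nu'|=O(1/\rho)$ for some sign $s$. Since $\varphi(a)\le|a-z_0|=O(K\rho)$, we get
$$|\varphi(a)-s\varphi'(a)|\le|\varphi'(z_0)|+|\nu-s\nu'|\,|a-z_0|=O(K).$$
Finally, $b=a-2\varphi(a)\nu$ and $b'=a-2\varphi'(a)\nu'$, so
$$|b-b'|\le2|\varphi(a)-s\varphi'(a)|+2\varphi(a)\,|\nu-s\nu'|=O(K).\qquad■$$

**Lemma 3** Every consistent subset $C$ with $|C|\le k$ has a spanning forest with at most $|C|-r+1$ trees, each of whose edges is a wide pair and an edge of $M$.

**Proof** By Lemma 1, $C$ has a spanning tree of wide pairs. All $r$ labels occur in $C$, so the tree edges joining equal labels form a spanning forest with at least $r$ components. There are thus at most $|C|-r$ such edges. Delete them.

Let $\{a,b\}$ be a remaining edge, with $x$ as in Definition 2. If $|a-b|\le48dK$ then it lies in $M$. Otherwise choose a power of two $\rho$ with
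$$|a-b|/(4K)<\rho\le|a-b|/(2K),$$
and a point $y\in\frac{\rho}{4d}\mathbb{Z}^d$ within $\rho/4$ of $x$. Then $B(y,\rho)\subseteq B(x,|a-b|/K)$ is a window that satisfies the first two conditions of Definition 3. For a point of this window, a nearest neighbor in $\{a,b\}$ is also a nearest neighbor in $C$. Consistency gives the third condition. ■

### 2.3. A constraint satisfaction problem for the planar case

Let $d=2$. We treat each tree of Lemma 3 as a single variable, and then verify the Voronoi diagram by local constraints.

Add three unlabeled *dummy* points whose triangle contains $\Omega$ in its interior and whose distances from $\Omega$ exceed its diameter. They do not change any Voronoi cell inside $\Omega$. Write $w^\perp$ for the counterclockwise rotation of $w$ by $90^\circ$. For a directed inner edge $ab$ of a triangulation, let $o_L$ and $o_R$ be the circumcenters of the faces on its left and right. We use two standard facts.

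- **(F1)** If the vertices of a plane triangulation are placed so that the outer triangle and all inner faces are nondegenerate and keep their orientations, then the straight-line drawing is an embedding (Lipman, 2014).
- **(F2)** A triangulation is Delaunay if and only if $o_L-o_R$ is a nonnegative multiple of $(b-a)^\perp$ for every inner edge $ab$. In that case, the cell of an inner vertex $a$ is the union of the triangles $\operatorname{conv}\{a,o_R,o_L\}$ over its edges (see Edelsbrunner, 2001).

For points $p,q$ on the bisector of $a$ and $b$, call $(p,q)$ *good for $ab$* if $q-p$ is a nonnegative multiple of $(b-a)^\perp$ and, for each non-dummy $c\in\{a,b\}$, all training points in $\operatorname{conv}\{c,p,q\}$ have the label of $c$.

**Definition 4** A *template* consists of

- a combinatorial plane triangulation $G$ with the dummies as its outer face and at most $k$ inner vertices,
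- a rooted forest $\mathcal F\subseteq G$ that spans the inner vertices and has $m$ trees, where $1\le m\le k-r+1$, and
- integers $i_{ab}\in[\Delta]$ and $j_{ab}\in[-K,K]$ for each edge of $\mathcal F$ from a parent $a$ to a child $b$.

All templates can be listed in $(k\Delta)^{O(k)}$ time. Each defines a constraint satisfaction problem (CSP) with one variable per tree, whose value is the position of the root in $T$. A child $b$ is placed at the $i_{ab}$-th neighbor in $M$ of its parent $a$. Root positions for which some such neighbor does not exist are discarded. For each edge $ab$ of $\mathcal F$ put
$$x_{ab}=\tfrac12(a+b)+\tfrac{j_{ab}}K(b-a)^\perp.$$
The constraints are as follows, and a constraint fails if one of its circumcenters is undefined.

1. Each inner face is nondegenerate and has the orientation it has in $G$.
2. For each inner edge $ab$ outside $\mathcal F$, the pair $(o_R,o_L)$ is good for $ab$.
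3. For each edge $ab$ of $\mathcal F$, the pairs $(o_R,x_{ab})$ and $(x_{ab},o_L)$ are good for $ab$. These are two separate constraints.

The split in the third item ensures that no constraint reaches across a tree.

**Lemma 4** $T$ has a consistent subset of size at most $k$ if and only if the CSP of some template is satisfiable.

**Proof** In a solution, item 3 implies that $(o_R,o_L)$ is also good for each edge of $\mathcal F$. By (F1) and (F2), $G$ is drawn as a Delaunay triangulation, and the cell of each inner vertex contains only training points with its label. The inner vertices therefore form a consistent subset.

Conversely, let $C$ be consistent with $|C|\le k$. Let $G$ be a Delaunay triangulation of $C$ and the dummies, and let $\mathcal F$ come from Lemma 3. For an edge $ab$ of $\mathcal F$, the set $V(a)\cap V(b)\cap\Omega$ contains a segment of length $2|a-b|/K$ whose center is within $|a-b|$ of $(a+b)/2$. Hence $ab$ is an edge of $G$, and some choice of $j_{ab}$ puts $x_{ab}$ on the Voronoi edge $[o_R,o_L]$. Since $ab$ is an edge of $M$, a suitable $i_{ab}$ also exists. The true positions of the roots satisfy all constraints. ■

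**Lemma 5** The constraint graph of the CSP of a template has treewidth $O(\sqrt m)$.

**Proof** Form a graph with a node for each vertex of $G$, each inner face, and each inner edge outside $\mathcal F$. Join each face to its three corners and to the nodes of its edges, and add the edges of $\mathcal F$. This graph is planar. Contract each tree of $\mathcal F$ to obtain a planar graph $\Gamma$. Every node of $\Gamma$ is within distance $2$ of one of the $m+3$ tree or dummy nodes, so $\Gamma$ has treewidth $O(\sqrt m)$ by Theorem 5.

Assign to a tree node its own variable, to a face the variables of its corners, and to an edge node the variables of its two faces. Each node receives at most four variables, and the variables of each constraint appear together at some node. The nodes receiving any given variable induce a connected subgraph of $\Gamma$. Replacing each node by its variables therefore turns a tree decomposition of $\Gamma$ into one of the constraint graph. ■

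### 2.4. Proofs of Theorem 1 and Theorem 2

**Proof** Compute $M$. By Lemma 3, a consistent subset of size $k'\le k$ can be ordered so that each of its last $r-1$ points is adjacent in $M$ to an earlier point: list the roots first, and parents before children. There are at most $n^{k'-r+1}(k\Delta)^{r-1}$ such sequences. Generating and testing them for each $k'$ proves Theorem 1.

For Theorem 2, solve the CSP of every template by dynamic programming over an optimal tree decomposition, which can be found in $2^{O(k)}$ time. Lemma 4 gives correctness. By Lemma 5, the total time is $(k\Delta)^{O(k)}\cdot n^{O(\sqrt{k-r+1})}$. ■

**Remark 1** Every set is $n$-uniform, so the instances of Chitnis (2022) show that the exponent of $\mu$ must grow with $r$ unless FPT = W[1].

## 3. Lower Bounds for $k$-NNC-$(\mathbb{Z}^d,\ell_2)$ on Uniform Sets

We reduce from CLIQUE and from GRID-TILING-$\ge$. In the latter problem we are given nonempty sets $S_a\subseteq[N]^2$ for $a\in[\kappa]^2$. We must choose $x_a\in S_a$ so that $x_a[i]\ge x_{a+e_i}[i]$ whenever $a,a+e_i\in[\kappa]^2$.

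**Theorem 6** (Marx and Sidiropoulos, 2014; Cygan et al., 2015, Chapters 13 and 14) GRID-TILING-$\ge$, and finding a $\kappa$-clique in an $N$-vertex graph, are both W[1]-hard parameterized by $\kappa$. Under ETH, neither has an $f(\kappa)\cdot N^{o(\kappa)}$ time algorithm for any computable $f$.

A uniform instance needs a labeled point in every box, and these labels must be fixed without knowing the solution. The next definition collects what is needed to do this. Let $\beta$ be a sufficiently large integer depending only on $d$.

**Definition 5** A *blueprint* consists of the following rational data:

- a cube $\Omega$ cut into boxes of side $\lambda$,
- disjoint open sets $\mathsf{Red},\mathsf{Blue}\subseteq\Omega$, given as Boolean combinations of halfspaces,
- pairwise distinct hyperplanes, called *walls*, split into nonempty groups $W_1,\dots,W_m$,
- finite sets $Z_1,\dots,Z_m$ of *centers*, a finite set $Q\subseteq\Omega$ of *test points*, and a tolerance $\eta>0$.

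The *star* of $z\in Z_i$ consists of $z$, labeled red, and its mirror images in the walls of $W_i$, labeled blue. A *selection* is a union of one star from each group. It is *valid* if it classifies every test point as red. Put $k=\sum_i(1+|W_i|)$. We require:

- **(B1)** Centers lie in $\mathsf{Red}$ and the other star points lie in $\mathsf{Blue}$. All star points and test points are distinct, and no box contains two of them.
- **(B2)** Every valid selection classifies $\mathsf{Red}$ as red and $\mathsf{Blue}$ as blue.
- **(B3)** Every box meets $\mathsf{Red}\cup\mathsf{Blue}$.
- **(B4)** There are disjoint balls of radius $\beta k^2\lambda$, one for each wall, such that the wall splits its ball into an open half in $\mathsf{Red}$ and an open half in $\mathsf{Blue}$.

Moving each center by at most $\eta$, with its mirror images following, must preserve these conditions and must not change which selections are valid.

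### 3.1. Construction of the $k$-NNC instance from a blueprint

We first build a set $T_0$. Start with $Q$, labeled red, and add the following items one at a time.

1. **Stars.** Add the star of each center, after moving the center by at most $\eta$.
2. **Guards.** For each wall $h$, let $\gamma_h:[0,1]\to h$ be the image of the curve $(t,t^2,\dots,t^{d-1})$ under an affine bijection $\mathbb{R}^{d-1}\to h$. Choose it inside the ball from (B4) shrunk to half its radius. Add $(d+1)dk^2$ points along $\gamma_h$, alternately red and blue, at mutual distances above $2d\lambda$. There is room because $\beta$ is large.
3. **Fillers.** Add a point of $\mathsf{Red}\cup\mathsf{Blue}$ from the interior of each box, labeled accordingly.

Place each item so that none of its points equals an earlier point or the mirror image of an earlier point in a wall. This excludes only polynomially many positions at each step, so a position can be taken from a fixed list of polynomially many rational candidates. The result is:

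$(\ast)$ *If a red and a blue point of $T_0$ are mirror images in a wall, then they belong to the same star.*

To obtain $T$, push each guard slightly off its wall, into the half-ball of its own color. Make the pushes so small that no two guards share a box and every strict inequality between two distances in $T_0$ remains true. Polynomially many bits suffice.

Each box contains one filler, at most one guard, and at most one star or test point. So $T$ is $3$-uniform, and clearing denominators puts it in $\mathbb{Z}^d$. The construction takes time polynomial in the number of boxes and the size of the blueprint.

### 3.2. $T$ has a consistent subset of size $\le k$ ⇔ the blueprint has a valid selection

**Lemma 6** Every valid selection is a consistent subset of $T$ of size $k$. Conversely, every consistent subset of size at most $k$ is a valid selection.

**Proof** Each point of $T\setminus Q$ lies in $\mathsf{Red}$ or $\mathsf{Blue}$ according to its label, so the first statement follows from (B2).

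Let $C$ be consistent with $|C|\le k$, and let $C_0\subseteq T_0$ be the corresponding set before the pushes. By the choice of the pushes, every point of $T_0$ is at least as close to its own color class in $C_0$ as to the other class.

Fix a wall $h$. For $p,q\in C_0$, the function
$$\psi_{pq}(t)=|\gamma_h(t)-p|^2-|\gamma_h(t)-q|^2$$
is a polynomial of degree at most $d-1$. The roots of the nonzero $\psi_{pq}$ cut $[0,1]$ into at most $dk^2$ closed intervals, and one of these holds $d+1$ consecutive guards. Throughout that interval, a single $z\in C_0$ is a nearest red point and a single $b\in C_0$ is a nearest blue point.

So $\psi_{zb}$ is alternately $\le0$ and $\ge0$ at $d+1$ points. Its divided difference of order $d$ at these points is zero, and is a sum of terms that all have the same weak sign. Hence all $d+1$ values vanish, and $\psi_{zb}\equiv0$. Since $\gamma_h$ affinely spans $h$, the wall $h$ is the bisector of $z$ and $b$.

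By $(\ast)$, $z$ and $b$ belong to one star. As the walls are distinct, $z$ is a center of the group containing $h$. We have found in $C_0$ a center for each group and a blue star point for each wall. These are $k$ distinct points, so they exhaust $C_0$ and each group uses just one center. Thus $C=C_0$ is a selection, and it is valid because it is consistent. ■

### 3.3. A blueprint for $d=2$

Take an instance of GRID-TILING-$\ge$ and put $U_a=\{2x-a:x\in S_a\}$. The task is now to choose $u_a\in U_a$ with $u_a[i]>u_{a+e_i}[i]$. By parity, the two sides are never equal. Fix
$$\Omega=[0,3\kappa+3]^2,\quad k=5\kappa^2,\quad \epsilon=\frac1{1000(2N+\kappa)^2},\quad\eta=\frac\epsilon{1000},\quad\lambda=\frac\epsilon{10\beta k^2}.$$

Call $a$ *even* or *odd* according to the parity of $a[1]+a[2]$. Choose distinct, evenly spaced rationals $\rho_a\in[1,1.01]$ for the even $a\in\{0,\dots,\kappa+1\}^2$. For $a\in[\kappa]^2$ define a polygon $P_a$:

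- If $a$ is even, $P_a$ is the diamond with vertices $3a\pm\rho_ae_1$ and $3a\pm\rho_ae_2$.
- If $a$ is odd, $P_a$ is the axis-parallel rectangle around $3a$ whose side facing the neighbor $a'=a\pm e_i$ is at distance $\frac32-\rho_{a'}$ from $3a$.

The group $W_a$ consists of the four lines bounding $P_a$, and its centers are $Z_a=3a+\epsilon U_a$. All walls are distinct, since parallel walls have different intercepts modulo $3$. Let $\mathsf{Red}$ be the union of the interiors of the polygons, and let $\mathsf{Blue}$ be the interior of $\Omega$ minus the polygons. For each even $a\in[\kappa]^2$ and each neighbor $a+se_i\in[\kappa]^2$, where $s=\pm1$, add the test point $3a+s(\rho_a-\eta)e_i$.

In the *idealized* picture, where all $\rho_a=1$ and $\epsilon=\eta=0$, the blue star points are $3a+(\pm1,\pm1)$ for even $a$ and $3a\pm e_i$ for odd $a$. All true vertices and star points lie within $0.03$ of their idealized positions. Also, the star and test points are at least $\epsilon/2$ apart. This gives (B1). Condition (B3) is immediate, and balls around the midpoints of the sides give (B4).

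**Lemma 7** A selection is valid if and only if its vectors $u_a$ solve the instance. Moreover, (B2) holds.

**Proof** Let $z$ be the selected center of group $a$, let $v$ be a vertex of $P_a$, and let $q$ be a point of another selected star. Translate $3a$ to the origin. In the idealized picture, $z=0$ and $q$ is an integer point with $\|q\|_\infty\ge2$.

- If $a$ is odd, then $|z-v|<0.71$ and $|q-v|\ge1.5$.
- If $a$ is even and $v=se_i$, then $|z-v|=1$, and $|q-v|\ge\sqrt2$ unless $q=2se_i$.

Hence $|q-v|>|z-v|$ in the true picture, with one possible exception. In it, $a$ is even, $v=s\rho_ae_i$, and $q$ is the mirror image of the center of group $a'=a+se_i$ in the side of $P_{a'}$ facing $a$. That side reflects $3se_i$ to $2s\rho_ae_i$, so
$$|q-v|^2-|z-v|^2=2\rho_a\epsilon s\big(u_a[i]-u_{a'}[i]\big)+\epsilon^2\big(|u_{a'}|^2-|u_a|^2\big).\tag{1}$$
The first term has absolute value at least $2\epsilon$, and the second at most $\epsilon/500$. Moving each of $z,q,v$ by at most $\eta$ changes the left side by at most $10\eta=\epsilon/100$. So the left side is positive exactly when the constraint between $a$ and $a'$ holds. This remains true after the centers are moved, and when $v$ is replaced by the test point next to it.

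If a constraint fails, its test point is closer to the blue point $q$ than to $z$, which is its nearest red point. The selection is then invalid.

If all constraints hold, every vertex of $P_a$ is strictly closer to $z$ than to all points of the other stars. By convexity, so is all of $P_a$. The four mirror images of $z$ are selected, so $V(z)=P_a$. Thus $\mathsf{Red}$, which contains the test points, is classified as red, and $\mathsf{Blue}$ is classified as blue. ■

### 3.4. A blueprint for $d\ge3$

Take a graph on $[N]$. Call $(a,b)\in[N]^2$ *forbidden* for $(i,j)\in[\kappa]^2$ if $i=j$ and $a\ne b$, or if $i\ne j$ and $ab$ is not an edge. A $\kappa$-clique exists if and only if there are $t_1,\dots,t_\kappa,t'_1,\dots,t'_\kappa\in[N]$ such that no $(t_i,t'_j)$ is forbidden for $(i,j)$. Fix
$$k=4(\kappa+2),\quad\lambda=\frac1{\beta k^2},\quad X=10N(\kappa+2),\quad L=\frac{10X^2}\lambda,\quad\eta=\frac1{1000dL},$$
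and let $\Omega=[-2L,2L]^d$.

We write points as $(x,y,\zeta)$. The other $d-3$ coordinates are zero for all star and test points. For any other point they add the same amount to all squared distances, so we omit them. Moving a star point by $\eta$ changes its squared distance to a point of $\Omega$ by at most $0.01$. All error terms below include this change.

For $0\le i\le\kappa+1$ put $X_i=10Ni$ and $s_i=(-1)^i$, and create two groups:

- The *upper* group $i$ has the wall $x=X_i$ and the centers $(X_i+s_it,\,0,\,L+\alpha_t)$, where $\alpha_t=t(N+1-t)/L$.
- The *lower* group $i$ has the wall $y=X_i$ and the centers $(0,\,X_i+s_it,\,-L)$.

Here $t$ ranges over $[N]$ if $i\in[\kappa]$, and $t=1$ if $i\in\{0,\kappa+1\}$.

The numbers $X_i$ cut the real line into open intervals. Color these alternately, with $(X_0,X_1)$ red. Then $X_i+s_it$ lies in a red interval and $X_i-s_it$ lies in a blue one.

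For $p=(x,y,\zeta)\in\Omega$ and an upper star point $q$ with first coordinate $\xi$, the bound $\alpha_t\le N^2/L$ gives
$$|p-q|^2=(x-\xi)^2+y^2+(L-\zeta)^2\pm8N^2.\tag{2}$$
The symmetric estimate holds for lower star points.

**Claim 1** If $x$ lies in the interval $I$, then in any selection each nearest upper point of $p$ has the color of $I$ and belongs to a group whose wall bounds $I$. The same holds for $y$ and lower points.

**Proof** Any other group lies beyond an endpoint $X_i$ of $I$. With $D=|x-X_i|$, its points have $|x-\xi|\ge D+9N$, while those of group $i$ have $|x-\xi|\le D+N$. By Eqn. 2, the latter are closer. Within a group whose wall bounds $I$, the point on the same side as $I$ is strictly closer than its mirror image. ■

For a selection $C$, let $\Phi_C(p)$ be the squared distance from $p$ to the nearest upper point minus the squared distance to the nearest lower point. Let $\Phi$ be this function for the unmoved selection with $t=1$ in every group. It is piecewise linear, and it decreases in $\zeta$ at rate at least $4L$.

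**Claim 2** For every selection $C$ we have $|\Phi_C-\Phi|\le104N^2$ on $\Omega$.

**Proof** If $x\notin[X_0,X_{\kappa+1}]$, then by Claim 1 the nearest upper point is the same in all selections, up to the move by $\eta$. Otherwise the minimum of $(x-\xi)^2$ over selected upper points lies in $[0,36N^2]$. By Eqn. 2, the squared distance to the nearest upper point therefore varies by at most $52N^2$ between selections. The same holds for lower points. ■

Let $\mathsf{Red}$ consist of the interior points of $\Omega$ for which

- $\Phi<-104N^2$ and $x$ is in a red interval, or
- $\Phi>104N^2$ and $y$ is in a red interval.

Define $\mathsf{Blue}$ in the same way using blue intervals. For each $(a,b)$ forbidden for $(i,j)$, add the test point given by
$$x=X_i+s_i(N+1-a),\qquad y=X_j-s_jb,\qquad 4L\zeta=(N+1-a)^2+a^2+y^2-x^2-\tfrac12.\tag{3}$$

**Lemma 8** These data form a blueprint, and it has a valid selection if and only if the graph has a $\kappa$-clique.

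**Proof** Claims 1 and 2 give (B2). On a line parallel to the $\zeta$-axis, the set where $|\Phi|\le104N^2$ has length at most $52N^2/L<\lambda$. This gives (B3).

Suppose $|x|,|y|\le X$. By Eqn. 2, we have $\Phi<-104N^2$ when $\zeta\ge L/3$, and $\Phi>104N^2$ when $\zeta\le-L/3$. So the star points lie in the required sets, and the unit balls centered at $(X_i,0,L/2)$ and $(0,X_i,-L/2)$ give (B4). Test points have $|\zeta|\le1$ and distinct integer pairs $(x,y)$. All star and test points are therefore more than $1/2$ apart, which completes (B1).

Consider the test point in Eqn. 3 and a selection using $t$ in upper group $i$ and $t'$ in lower group $j$. Points of the other upper groups have $|x-\xi|\ge8N$. So by Eqn. 2, the nearest upper point is the red center of group $i$. Likewise, the nearest lower point is the blue point of group $j$. Their squared distances from the test point are
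$$(N+1-a-t)^2+y^2+(L+\alpha_t-\zeta)^2\qquad\text{and}\qquad x^2+(b-t')^2+(L+\zeta)^2.$$
The choice of $\alpha_t$ gives
$$(N+1-a-t)^2+2L\alpha_t=(N+1-a)^2+a^2-(t-a)^2,$$
and $|\alpha_t^2-2\alpha_t\zeta|<0.1$. By Eqn. 3, the first squared distance minus the second equals
$$\tfrac12-(t-a)^2-(t'-b)^2\pm\tfrac14 .$$
So the test point is classified as red exactly when $(t,t')\ne(a,b)$. A selection is thus valid exactly when it avoids all forbidden pairs, whether or not its centers are moved. ■

### 3.5. Proof of Theorem 3

**Proof** Both blueprints have $(N\kappa)^{O(1)}$ boxes and descriptions of polynomial size. By Section 3.1 and Lemmas 6, 7 and 8, they give polynomial-time reductions to $k$-NNC on $3$-uniform subsets of $\mathbb{Z}^d$ with two labels. For $d=2$ the reduction is from GRID-TILING-$\ge$ and has $k=5\kappa^2$. For $d\ge3$ it is from CLIQUE and has $k=4(\kappa+2)$. Theorem 3 now follows from Theorem 6. ■

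**Remark 2** Our algorithms apply to full grids and random samples, whereas the lower bounds use specially constructed uniform sets. We do not know whether the dependence on $k-r$ is necessary for full grids or random samples themselves. The proofs also rely on Euclidean reflections, so we make no claim for $\ell_p$ with $p\ne2$.

## References

Peter F. Ash and Ethan D. Bolker. Recognizing Dirichlet tessellations. *Geometriae Dedicata*, 19:175–206, 1985.

Ahmad Biniaz, Sergio Cabello, Paz Carmi, Jean-Lou De Carufel, Anil Maheshwari, Saeed Mehrabi, and Michiel Smid. On the minimum consistent subset problem. In *WADS*, pages 155–167, 2019.

Édouard Bonnet, Sergio Cabello, Bojan Mohar, and Hebert Pérez-Rosés. The inverse Voronoi problem in graphs I: Hardness. *Algorithmica*, 82(10):3018–3040, 2020.

Rajesh Chitnis. Refined lower bounds for nearest neighbor condensation. In *ALT*, 2022.

Vincent Cohen-Addad, Arnaud de Mesmay, Eva Rotenberg, and Alan Roytman. The bane of low-dimensionality clustering. In *SODA*, 2018.

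Marek Cygan, Fedor V. Fomin, Łukasz Kowalik, Daniel Lokshtanov, Dániel Marx, Marcin Pilipczuk, Michał Pilipczuk, and Saket Saurabh. *Parameterized Algorithms*. Springer, 2015.

Erik D. Demaine, Fedor V. Fomin, MohammadTaghi Hajiaghayi, and Dimitrios M. Thilikos. Fixed-parameter algorithms for $(k,r)$-center in planar graphs and map graphs. *ACM Trans. Algorithms*, 1(1):33–47, 2005.

Herbert Edelsbrunner. *Geometry and Topology for Mesh Generation*. Cambridge University Press, 2001.

Robert Ganian, Manolis Vasilakis, and Simon Wietheger. Improved learning with structure: Fine-grained complexity of minimum consistent subset. arXiv:2607.28240, 2026.

Lee-Ad Gottlieb, Aryeh Kontorovich, and Pinhas Nisnevitch. Near-optimal sample compression for nearest neighbors. In *NIPS*, pages 370–378, 2014.

Peter E. Hart. The condensed nearest neighbor rule. *IEEE Trans. Inf. Theory*, 14(3):515–516, 1968.

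David Hartvigsen. Recognizing Voronoi diagrams with linear programming. *ORSA J. Comput.*, 4(4):369–374, 1992.

David Heath and Simon Kasif. The complexity of finding minimal Voronoi covers with applications to machine learning. *Comput. Geom.*, 3(5):289–305, 1993.

Vladimir Kadets. Coverings by convex bodies and inscribed balls. *Proc. Amer. Math. Soc.*, 133(5):1491–1495, 2005.

Yaron Lipman. Bijective mappings of meshes with boundary and the degree in mesh processing. *SIAM J. Imaging Sci.*, 7(2):1263–1283, 2014.

Dániel Marx and Michał Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *ESA*, pages 865–877, 2015.

Dániel Marx and Anastasios Sidiropoulos. The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems. In *SoCG*, 2014.

Josiah Rohrer and Simon Weber. Reducing nearest neighbor training sets optimally and exactly. arXiv:2302.02132, 2023.

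Gordon T. Wilfong. Nearest neighbor problems. In *SoCG*, pages 224–233, 1991.
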